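# LIMIT CYCLES OF THE SELF-ADAPTIVE TRUST REGION ALGORITHM WITH EXACT HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hei's self-adaptive trust region algorithm takes the new radius to be $R(\rho)$ times the last step length, where $\rho$ is the reduction ratio. It normally accepts every step that lowers the objective. We ask which values of $R$ decide whether a nonstationary accumulation point can occur, when the objective is real analytic, the iterates are bounded, and Hessians and subproblem solutions are exact. The answer depends on the dimension. In one variable the iterates always converge. In two variables the relevant values are $r=R(0+)$ and $\mu=R(2-)$. In three or more they are $r$ and $\mu=R(+\infty)$. In terms of $r$ and $\mu$ we bound from below the number of stationary accumulation points that must accompany a nonstationary one. If $\mu\ge(1+\sqrt5)/2$ and the parameters are not borderline, the bound is attained by pure Newton steps on a coercive polynomial, from an open set of starting points.

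*Key words:* Trust region, R-function, Newton's method, Simple decrease, Limit cycle.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

At an iterate $x_k$, with $g_k=\nabla f(x_k)$ and a symmetric matrix $B_k$, a trust region method obtains its trial step $d_k$ from

$$\min_d\ \Phi_k(d):=g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{1.2}$$

All norms are Euclidean. The step is judged by

$$\rho_k=\frac{Ared_k}{Pred_k}=\frac{f(x_k)-f(x_k+d_k)}{-\Phi_k(d_k)}. \tag{1.3}$$

Hei [1] proposed the update $\Delta_{k+1}=R(\rho_k)\|d_k\|$, where $R$ is a nondecreasing function called an R-function. He recommended accepting the step whenever $\rho_k>0$, and his convergence theorem states that $\liminf\|g_k\|=0$.

With bounded $B_k$ and a positive acceptance threshold, one has $\lim\|g_k\|=0$ under standard assumptions; see [3]. With threshold zero, Yuan [4] gave a one-dimensional trust region iteration that cycles near three points, two of them nonstationary. The recent analysis of Rieussec and Bastin [5], which includes Hei's rule, leaves the matter there: the lower limit for threshold zero, and the full limit for a positive threshold.

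Hei's rule gives its largest rewards to very large ratios, a choice questioned on practical grounds in [6]. This suggests a question. Suppose that $f$ is analytic and the model is the exact Taylor model. Can the algorithm still cycle, and which part of the graph of $R$ is responsible?

For bounded iterates and exact subproblem solutions we prove the following.

* If $n=1$, the iterates converge to a stationary point.
* If $n=2$, steps of non-vanishing length from points near a stationary accumulation point eventually have $\rho_k<2$. The relevant expansion rate is therefore $\mu=R(2-)$. If $n\ge3$, such steps can have arbitrarily large ratios, and the relevant rate is $\mu=R(+\infty)$.
* Let $n\ge2$ and $r=R(0+)$. A run with a nonstationary accumulation point has at least
$$1+\left\lceil\frac{\log(1/r)}{\log(1+\mu)}\right\rceil \tag{1.4}$$
stationary ones, unless $\mu r^m\ge1$ and $r+\dots+r^m\ge1$ for some $m$. In that case it has at least one.
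* Apart from equality cases, these numbers are attained on coercive polynomials from open sets of starting points. For (1.4) this is proved when $\mu\ge(1+\sqrt5)/2$. Every R-function fails on some polynomial in two variables.

We know of no earlier example in which a monotone trust region method with exact Hessians has a nonstationary accumulation point on a polynomial. The mechanism of long steps with negligible decrease is Yuan's [4]. Prescribing derivatives along a limit cycle and then interpolating is a technique used for line search methods by Mascarenhas [7, 9] and Dai [8]. Analytic geometry was applied to trust region iterates, under stronger descent conditions, in [10].

## 2. R-Functions and Admissible Cycles

**Definition 2.1.** *An R-function with parameter $\eta\in(0,1)$ is a nondecreasing function $R:\mathbb R\to[\beta,M]$, where $0<\beta<1<M=R(+\infty)<\infty$, such that $R(\eta-)<1<R(\eta)$.*

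This covers the functions used in the algorithm of [1], and also two-valued ones. Put

$$r=R(0+),\qquad \mu_2=R(2-),\qquad \mu_n=M\quad(n\ge3). \tag{2.1}$$

Then $0<r<1<\mu_n$. For $0<r<1<\mu$ we use the conditions

$$\mu r^m\ge1\quad\text{and}\quad r+r^2+\dots+r^m\ge1\quad\text{for some integer }m\ge2, \tag{$C_1$}$$

$$r(1+\mu)^{N-1}\ge1\qquad(N\ge2). \tag{$C_N$}$$

Note that $(C_1)$ requires $r>1/2$.

**Definition 2.2.** *A marked cycle is a $p$-periodic sequence of points $V_i$ in a plane, with $V_{i+1}\ne V_i$, together with an integer $1\le p_0<p$. The points $V_1,\dots,V_{p_0}$ are called marked, and they may repeat. The points $V_{p_0+1},\dots,V_p$ must differ from each other and from the marked points. With $L_i=\|V_{i+1}-V_i\|$, the cycle is $(r,\mu)$-admissible if*

$$L_{i+1}<\mu L_i\ \text{ for marked }V_i,\qquad L_{i+1}<rL_i\ \text{ for unmarked }V_i. \tag{2.2}$$

**Lemma 2.3.** *Let $0<r<1<\mu$. An $(r,\mu)$-admissible cycle with exactly $N$ distinct marked points exists in each of the following cases:*

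(i) *$N=1$, and $(C_1)$ holds with strict inequalities;*

(ii) *$N\ge2$, and $r\min\{\mu^2,1+\mu\}^{N-1}>1$.*

*Proof.* (i) Choose $r'<r$ for which both inequalities remain strict. There is a strictly convex polygon with successive sides $r'^m,1,r',\dots,r'^{m-1}$, since the longest side is shorter than the sum of the others. Mark the initial vertex of the first side.

(ii) Choose $u\in(1,\mu)$ and $G$ such that $u<G<\min\{\mu u,1+u\}$ and $rG^{N-1}>1$. There is a triangle with sides $1,u,G$. Hence there are distinct points $A_1,\dots,A_{N+1}$ in the plane with

$$\|A_i-A_1\|=G^{i-2}\quad(2\le i\le N+1),\qquad\|A_{i+1}-A_i\|=uG^{i-2}\quad(2\le i\le N).$$

Run through the triples $(A_1,A_i,A_{i+1})$ for $i=2,\dots,N$, and mark every point except $A_{N+1}$. The sides are

$$1,u,G;\quad G,uG,G^2;\quad\dots;\quad G^{N-2},uG^{N-2},G^{N-1}.$$

The successive quotients $u$, $G/u$ and $1$ are less than $\mu$. The closing quotient $G^{1-N}$ is less than $r$. **Q.E.D.**

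## 3. The Self-Adaptive Algorithm with Exact Hessians

We study the algorithm of [1] with its recommended acceptance test and with exact second derivatives.

**Algorithm 3.1.**

*Step 1.* Choose $x_1\in\mathbb R^n$, $\Delta_1>0$ and an R-function $R$. Set $k=1$.

*Step 2.* If $g_k=0$, stop. Otherwise let $d_k$ be any global solution of (1.2) with $B_k=\nabla^2f(x_k)$.

*Step 3.* Set $x_{k+1}=x_k+d_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ otherwise. Set

$$\Delta_{k+1}=R(\rho_k)\|d_k\|. \tag{3.1}$$

*Step 4.* Increase $k$ by one and return to Step 2.

We use two standard facts about global solutions of (1.2). Powell [2] showed that

$$Pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\ \|g_k\|/(1+\|B_k\|)\}. \tag{3.2}$$

Also (see [11]), there is a multiplier $\lambda\ge0$, equal to zero if $\|d_k\|<\Delta_k$, such that

$$G:=B_k+\lambda I\succeq0,\qquad Gd_k=-g_k. \tag{3.3}$$

It follows that

$$2Pred_k=d_k^TGd_k+\lambda\|d_k\|^2. \tag{3.4}$$

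## 4. The Accumulation Points of Algorithm 3.1

**Assumption 4.1.** *The function $f$ is real analytic on $\mathbb R^n$, Algorithm 3.1 does not terminate, and $\{x_k\}$ is bounded.*

Under this assumption $f(x_k)$ decreases to a limit $f^*$, and every accumulation point lies on the level $f=f^*$. Let $y_1,y_2,\dots$ be the distinct iterates, in order. Let $\ell_j=\|y_{j+1}-y_j\|$, and let $\sigma_j>0$ be the ratio of the accepted step from $y_j$. Rejected steps only reduce the radius, so

$$\ell_{j+1}\le R(\sigma_j)\ell_j\le M\ell_j. \tag{4.1}$$

**Lemma 4.2.** *Under Assumption 4.1, infinitely many steps are accepted. If there is a nonstationary accumulation point, then along some subsequence $y_j$ tends to a nonstationary point and $\ell_j$ tends to a positive limit.*

*Proof.* Let $P$ be nonstationary, and let $\mathcal B$ be a closed ball centred at $P$ on which $\|\nabla f\|\ge\epsilon>0$. By (3.2), (3.3) and Taylor's theorem, there is $c>0$ such that $x_k\in\mathcal B$ and $\|d_k\|\le c$ imply

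$$\|d_k\|=\Delta_k,\qquad Pred_k\ge\tfrac12\epsilon\|d_k\|,\qquad\rho_k\ge\eta. \tag{4.2}$$

If $x_k,x_{k+1}\in\mathcal B$, then

$$\|d_{k+1}\|\ge\min\{c,\Delta_{k+1}\}\ge\min\{\|d_k\|,\beta c\}.$$

So $\inf_k\|d_k\|>0$ if the iterates eventually stay in $\mathcal B$. Since rejections shrink the steps geometrically, the iterates cannot remain at one nonstationary point forever. This proves the first claim.

Now let $P$ be an accumulation point, and suppose that the second claim fails. Then $\ell_j\to0$ along the indices with $y_j\in\mathcal B$. By (4.2), all but finitely many of these indices satisfy $f(y_j)-f(y_{j+1})\ge\eta\epsilon\ell_j/2$. Hence these $\ell_j$ have a finite sum. As $y_j$ returns arbitrarily close to $P$, the iterates eventually stay in $\mathcal B$. Then $\inf_k\|d_k\|>0$, which contradicts $\ell_j\to0$. **Q.E.D.**

The next lemma is the source of the dependence on the dimension. We use the curve selection lemma [12]: if a point lies in the closure of a semianalytic set, there is a curve, analytic at $t=0$, that starts at the point and lies in the set for all small $t>0$.

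**Lemma 4.3.** *Let $f$ be analytic near a stationary point $A\in\mathbb R^2$, and let $0<\ell\le L$. Then $A$ has a neighbourhood with the following property. If $x$ lies in it, $f(x)>f(A)$, and $d$ globally solves the exact-Hessian subproblem at $x$ for some radius, with $\ell\le\|d\|\le L$, then*

$$f(x)-f(A)<2\,Pred. \tag{4.3}$$

*Proof.* Assume $f(A)=0$. Write $g=\nabla f(x)$ and $G=\nabla^2f(x)+\lambda I$. Consider the semianalytic set of triples $(x,d,\lambda)$ defined by

$$\lambda\ge0,\quad G\succeq0,\quad Gd=-g,\quad\ell\le\|d\|\le L,\quad f(x)>0,\quad d^TGd+\lambda\|d\|^2\le f(x). \tag{4.4}$$

If the lemma is false, then by (3.3) and (3.4) the closure of this set contains a point $(A,d_0,0)$. Select an analytic curve $(x(t),d(t),\lambda(t))$ starting there. Write

$$\varphi(t)=f(x(t))=at^q+O(t^{q+1}),\qquad a>0.$$

By (4.4), both $\lambda$ and $g^Td$ are $O(t^q)$. Since $g'=Gx'-\lambda x'$,

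$$g'^Td=-\varphi'-\lambda x'^Td=O(t^{q-1}). \tag{4.5}$$

Let $d^\perp$ be $d$ rotated through a right angle. Because we are in the plane, $x'=\alpha d+b\,d^\perp$ with analytic coefficients $\alpha$ and $b$. Put $u=g^Td^\perp$. From $\varphi'=g^Tx'$ we get

$$bu=qa\,t^{q-1}+O(t^q). \tag{4.6}$$

So the order $\nu$ of $u$ at $t=0$ is at most $q-1$. Moreover $\|g\|\le(|u|+|g^Td|)/\ell$, which gives $b\|g\|=O(t^{q-1})$. Using (4.5), (4.6) and $tu'=(\nu+O(t))u$, we find

$$g'^Tx'=\alpha\,g'^Td+b\big(u'-g^T(d^\perp)'\big)=\nu qa\,t^{q-2}+O(t^{q-1}).$$

The Cauchy–Schwarz inequality for $G$, together with (4.4), now gives

$$\varphi'^2=(x'^TGd)^2\le(d^TGd)(x'^TGx')\le\varphi\,\big(g'^Tx'+\lambda\|x'\|^2\big).$$

Comparing the coefficients of $t^{2q-2}$ yields $q^2\le\nu q$. This contradicts $\nu\le q-1$. **Q.E.D.**

Call $(z_i)_{i\in\mathbb Z}$ a *chain* if there are indices $j_\nu\to\infty$ such that $y_{j_\nu+i}\to z_i$ for every $i$. Write $L_i=\|z_{i+1}-z_i\|$. By diagonal arguments, every sequence of indices tending to infinity has a subsequence that defines a chain, and the set of chains is compact for coordinatewise convergence. This set is also invariant under shifts.

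**Lemma 4.4.** *Under Assumption 4.1, every chain satisfies*

$$L_{i+1}\le rL_i\quad\text{if }z_i\text{ is nonstationary}. \tag{4.7}$$

*If $z_i$ is stationary, then $L_i=0$ when $n=1$, and*

$$L_{i+1}\le\mu_nL_i\quad\text{when }n\ge2. \tag{4.8}$$

*Proof.* If $L_i=0$, then $L_{i+1}=0$ by (4.1). So let $L_i>0$, and consider the indices $j=j_\nu+i$.

If $z_i$ is nonstationary, the predicted reductions are bounded away from zero by (3.2), while the actual reductions tend to zero. Thus $\sigma_j\to0+$, and (4.1) gives (4.7).

Let $z_i$ be stationary. For $n\ge3$, (4.8) follows from (4.1). For $n=2$ we have $f(y_j)>f(y_{j+1})>f(z_i)$, so Lemma 4.3 gives $\sigma_j<2$ eventually. Again (4.8) follows.

For $n=1$, write $f(x)-f(z_i)=a(x-z_i)^q+\cdots$ with $a\ne0$ and $q\ge2$. At nearby points where $f>f(z_i)$, the second derivative is positive and the Newton step is $O(|x-z_i|)$. The solution of (1.2) is no longer than the Newton step, so $L_i>0$ is impossible. **Q.E.D.**

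We can now prove the first main theorem.

**Theorem 4.5.** *Let Assumption 4.1 hold.*

(i) *If $n=1$, then $\{x_k\}$ converges to a stationary point.*

(ii) *Let $n\ge2$. If $\{x_k\}$ has a nonstationary accumulation point and exactly $N<\infty$ stationary ones, then $N\ge1$ and $(C_N)$ holds with $\mu=\mu_n$.*

*Proof.* Suppose that there is a nonstationary accumulation point. By Lemma 4.2, some chain has $L_0>0$. In any such chain, $L_i>0$ for all $i\le0$ by (4.1). The $L_i$ are bounded, so (4.7) shows that

$$\text{a chain with }L_0>0\text{ has stationary points }z_i\text{ with }i\text{ arbitrarily negative}. \tag{4.9}$$

For $n=1$ this contradicts Lemma 4.4. Hence all accumulation points are stationary, and $\ell_j\to0$ by the same lemma. The set of accumulation points is then connected. Since the zeros of $f'$ are isolated, (i) follows.

Let $n\ge2$, and let $S$ be the set of stationary accumulation points. By (4.9), $N\ge1$.

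*The case $S=\{A\}$.* Among chains with $z_0=A$, choose one that maximizes $L_0$, and call the maximum $\Lambda$. By (4.9), $\Lambda>0$. Since $L_{-1}>0$, we have $z_{-1}\ne A$. Thus for some $m\ge1$ the points $z_{-m},\dots,z_{-1}$ are nonstationary and $z_{-m-1}=A$. Put $L=L_{-m}$. Lemma 4.4 gives

$$\Lambda\le r^mL,\qquad L\le\mu L_{-m-1}\le\mu\Lambda.$$

So $\mu r^m\ge1$. The triangle inequality for the closed polygon $z_{-m-1},\dots,z_0$ gives

$$L\le\Lambda+(r+\dots+r^{m-1})L\le(r+\dots+r^m)L.$$

This forces $m\ge2$ and proves $(C_1)$.

*The case $N\ge2$.* Suppose that $(C_N)$ fails. Choose $r'>r$ with

$$\kappa:=r'(1+\mu)^{N-1}<1.$$

In particular $r'\mu<1$. We first show that

$$\liminf_{j\to\infty}\ell_j>0. \tag{4.10}$$

Take $\delta>0$ smaller than $\limsup\ell_j$ and smaller than every distance between two points of $S$. If (4.10) fails, then $\ell_j$ rises from below $\delta/M^2$ to at least $\delta$ infinitely often. By (4.1), we obtain a chain with $0<L_{-2},L_{-1}\le\delta\le L_0$. The points $z_{-2}$ and $z_{-1}$ cannot both lie in $S$. Hence $L_0\le r\mu L_{-2}<\delta$, a contradiction. This proves (4.10).

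Let $J=\{j:\ell_{j+1}>r'\ell_j\}$. By (4.7) and (4.10), there are points $a_j\in S$ with $\|y_j-a_j\|\to0$ as $j\to\infty$ in $J$. The set $J$ is infinite by (4.10). Its complement is infinite because there is a nonstationary accumulation point. Lemma 4.4 also gives $\ell_{j+1}\le\mu\ell_j+o(1)$ as $j\to\infty$.

Let $\{p,\dots,s\}$ be a maximal block of consecutive indices in $J$. Let the next block start at $p'=s+1+m$, where $m\ge1$. Then $\ell_{p'}\le r'^m\ell_{s+1}$. We claim that, as $p\to\infty$,

$$\ell_{p'}\le\kappa\ell_p+o(1). \tag{4.11}$$

If $s=p$, this follows from $\ell_{p'}\le r'\mu\ell_p+o(1)$.

Let $s>p$, and put $D_i=\operatorname{diam}\{a_p,\dots,a_i\}$. For large $p$ we have $a_{p+1}\ne a_p$ by (4.10), and $D_{p+1}=\ell_p+o(1)$. For $p<i\le s$,

$$\ell_i\le\mu\ell_{i-1}+o(1)\le\mu D_i+o(1).$$

So each further new point of $S$ multiplies the diameter by at most $1+\mu$, up to $o(1)$, while repeated points leave it unchanged. Let $N'\le N$ be the number of distinct points among $a_p,\dots,a_s$. Then

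$$D_s\le(1+\mu)^{N'-2}\ell_p+o(1),\qquad\ell_s\le\mu D_s+o(1),\qquad\ell_{s+1}\le\mu^2D_s+o(1).$$

There are three possibilities.

* If $m\ge2$, then $\ell_{p'}\le r'^2\mu^2D_s+o(1)\le r'(1+\mu)D_s+o(1)$.
* If $m=1$ and $a_{p'}\in\{a_p,\dots,a_s\}$, the triangle inequality gives $\ell_{s+1}\le\ell_s+D_s+o(1)$. Again $\ell_{p'}\le r'(1+\mu)D_s+o(1)$.
* If $m=1$ and $a_{p'}\notin\{a_p,\dots,a_s\}$, then $N'\le N-1$ and $\ell_{p'}\le r'\mu^2D_s+o(1)$.

Each possibility gives (4.11). Consequently $\ell_p\to0$ along the first indices of the blocks, contrary to (4.10). **Q.E.D.**

**Corollary 4.6.** *Let Assumption 4.1 hold with $n\ge2$, and suppose that $f$ has at most one stationary point on the level $f^*$. If $(C_1)$ fails for $\mu=\mu_n$, and in particular if $R(0+)\le1/2$, then $\{x_k\}$ converges to a stationary point.*

A run with a nonstationary accumulation point must also have a degenerate stationary one. Indeed, if $z_i$ is stationary with positive definite Hessian, then $L_i=0$. If that Hessian has a negative eigenvalue and $L_i>0$, the predicted reductions stay away from zero, so $L_{i+1}\le rL_i$. Without degenerate points, the $L_i$ of a chain with $L_0>0$ would therefore be unbounded as $i\to-\infty$.

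## 5. Non-Convergence on Polynomials

We now show that every marked cycle attracts an open set of monotone Newton sequences for a suitable polynomial.

**Lemma 5.1.** *Let $n\ge2$, let $\{V_i\}$ be a marked cycle in $\mathbb R^n$, and let $\theta\ge1$, with $\theta<2$ if $n=2$. There is a coercive polynomial $f$, vanishing at every $V_i$, whose stationary points on the level $0$ are exactly the marked points, and which has the following property.*

*For every $\delta>0$ there is a nonempty open set of points $x_1$ for which the iteration $x_{k+1}=x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k)$ satisfies:*

(i) *$\nabla^2f(x_k)$ is positive definite for all $k$;*

(ii) *$\|x_k-V_k\|<\delta$ for all $k$, and $\|x_k-V_k\|\to0$;*

(iii) *the ratio (1.3) of the Newton step is greater than $\theta$ if $V_k$ is marked, and positive otherwise.*

*Proof.* We treat $n=3$ and $n=2$ together. Write $x=(X,Y,Z)$. For $n=2$, delete the coordinate $Y$ throughout and take $K=0$ below. After a rigid motion, the cycle lies in the plane $Y=0$, and consecutive vertices have different $Z$-coordinates.

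*Step 1. Parameters and curves.* We need an integer $q\ge12p+6$ and numbers $\tau\in(0,1)$ and $K\ge0$ such that

$$c:=2-\tau-\frac{2\tau(1-\tau)K}{q}$$

satisfies

$$c\,\big(q(q-1)+2K\big)>q^2,\qquad\frac{2(1-\tau^q)}c>\theta. \tag{5.1}$$

For $n=2$, choose $\tau$ with $2/(2-\tau)>\theta$, and then take $q$ large. For $n=3$, fix $q$ and $c\in(0,1/\theta)$, and define $K$ by the formula for $c$. Then $K\to\infty$ as $\tau\to0$, so (5.1) holds for small $\tau$.

Put $\kappa_i=i-1$ for $1\le i\le p_0$ and $\kappa_i=0$ for $p_0<i\le p$, and extend periodically. Define

$$\Gamma_i(t)=V_i+(t,\ t^2,\ \kappa_it^3).$$

We shall make the Newton map send $\Gamma_i(t)$ to $\Gamma_{i+1}(\tau t)$. In Steps 2–4 we fix $i$ and write

$$\Gamma=\Gamma_i,\qquad\widetilde\Gamma(t)=\Gamma_{i+1}(\tau t),\qquad d=\widetilde\Gamma-\Gamma,\qquad\varphi=t^q.$$

*Step 2. Gradient and Hessian along $\Gamma$.* Define a vector function $g(t)$ by

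$$g_Y=-Kt^{q-2},\qquad g^T\Gamma'=\varphi',\qquad g'^Td=-\varphi',\qquad g_Z(0)=0. \tag{5.2}$$

The second equation says that $g_X=(q+2K)t^{q-1}-3\kappa_it^2g_Z$. Since $d_Y=(\tau^2-1)t^2$, the third becomes

$$(d_Z-3\kappa_it^2d_X)\,g_Z'-6\kappa_it\,d_X\,g_Z=O(t^{q-2}),$$

with a polynomial right-hand side. As $d_Z(0)\ne0$, this linear equation has an analytic solution with $g_Z(0)=0$, and $g_Z=O(t^{q-1})$. Hence $g_X=(q+2K)t^{q-1}+O(t^{q+1})$.

By (5.2), $(-g^Td)'=2\varphi'-g^T\widetilde\Gamma'$. Integration gives

$$-g^Td=c\,t^q+O(t^{q+1}). \tag{5.3}$$

The vectors $\Gamma',d,e_Y$ form a basis for $t$ near $0$. Define an analytic symmetric matrix $H(t)$ by

$$H\Gamma'=g',\qquad Hd=-g,\qquad e_Y^THe_Y=h\,t^{q-4}. \tag{5.4}$$

These requirements are consistent with symmetry because $d^Tg'=-\Gamma'^Tg$. We have $H=O(t^{q-4})$. In the basis $t\Gamma',d,t^2e_Y$, the quadratic form $H$ has the matrix

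$$t^q\begin{pmatrix}q(q-1)+2K&-q&-K(q-2)\\-q&c&K\\-K(q-2)&K&h\end{pmatrix}+O(t^{q+1}).$$

The leading $2\times2$ block is positive definite by (5.1). Choose $h$ so large that the whole constant matrix is positive definite. Then for some $c_0>0$ and all small $t>0$,

$$H(t)\succeq c_0t^qI. \tag{5.5}$$

Let $\xi$ be the first coordinate of $x-V_i$, and put $U=x-\Gamma(\xi)$. Set

$$F^0(x)=\varphi(\xi)+g(\xi)^TU+\tfrac12U^TH(\xi)U.$$

At $\Gamma(t)$ this function has value $\varphi(t)$, gradient $g(t)$ and Hessian $H(t)$. Indeed, the derivatives in $Y$ and $Z$ are correct by construction. The others are determined by differentiating along the curve, and they are correct because $g^T\Gamma'=\varphi'$ and $H\Gamma'=g'$. By (5.4), the Newton map of $F^0$ sends $\Gamma(t)$ to $\widetilde\Gamma(t)$.

*Step 3. Making the curves attracting.* For any smooth function with this gradient and Hessian along $\Gamma$, the derivative of the Newton map at $\Gamma(t)$ is $H^{-1}W$. Here $W$ is the symmetric matrix obtained by contracting the third derivative with $-d$. Differentiating along the curve gives

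$$W\Gamma'=v,\qquad\text{where }v:=H\widetilde\Gamma'.$$

Let $W^0$ be this matrix for $F^0$. Since $F^0$ is divisible by $\xi^{q-4}$, we have $W^0=O(t^{q-7})$. Also

$$v^T\Gamma'=g'^T\widetilde\Gamma'=\tau\big[(q+2K)(q-1)-2\tau K(q-2)\big]t^{q-2}+O(t^{q-1}),$$

and the bracket is positive. Therefore

$$W^*=\frac{vv^T}{v^T\Gamma'}$$

is analytic and $O(t^{q-6})$, and it satisfies $W^*\Gamma'=v$.

For a vector $w$, put $\bar w=w-w_X\Gamma'$, which has no $X$-component. Since $W^0-W^*$ annihilates $\Gamma'$, we can write $w^T(W^0-W^*)w=Q_t(\bar w)$ for a quadratic form $Q_t$ in the coordinates $Y,Z$. Because $\bar d_Z(0)\ne0$, the cubic form

$$C_t(w)=\frac12\int_0^{w_Z/\bar d_Z}Q_t(w-s\bar d)\,ds$$

has analytic coefficients that are $O(t^{q-7})$. Its derivative in the direction $\bar d$ is $Q_t/2$. Put

$$F_i(x)=F^0(x)+C_\xi(U).$$

The added term vanishes to third order on $\Gamma$, and it changes $W^0$ into $W^*$. Thus $F_i$ is analytic near $V_i$, is divisible by $\xi^{q-7}$, and its Newton map $\mathcal N$ satisfies

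$$\mathcal N(\Gamma(t))=\widetilde\Gamma(t),\qquad\operatorname{range}D\mathcal N(\Gamma(t))\subset\mathbb R\,\widetilde\Gamma'(t) \tag{5.6}$$

for small $t>0$.

*Step 4. Unmarked vertices.* If $V_i$ is unmarked, then $\kappa_i=\kappa_{i+1}=0$. So there is an affine function $\zeta$ of $Z$ alone that equals $0$ on $\Gamma$ and $1$ on $\widetilde\Gamma$. In this case add $\zeta^2/2-\zeta$ to $F_i$.

With $a=\nabla\zeta$, the gradient on $\Gamma$ becomes $g-a$ and the Hessian becomes $H+aa^T$. The values on $\Gamma$ and the third derivatives are unchanged. Since $a^Td=1$, the Newton step is still $d$. Since $a^T\widetilde\Gamma'=0$, we have $(H+aa^T)^{-1}v=\widetilde\Gamma'$. Hence (5.5) and (5.6) remain true. Now $\nabla F_i(V_i)=-a\ne0$, and the predicted reduction tends to $1/2$ as $t\to0$.

*Step 5. One polynomial.* For an unmarked point $V=V_i$, let $F_V=F_i$.

For a marked point $V$, let $I=\{i\le p_0:V_i=V\}$. The numbers $\kappa_i$, $i\in I$, are distinct. Choose polynomials $\chi_i$ of degree less than $4p$ such that $\chi_i-\delta_{ij}$ vanishes to fourth order at $\kappa_j$ for all $i,j\in I$. With $Z_V$ the $Z$-coordinate of $V$, put

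$$F_V=\sum_{i\in I}\chi_i\!\left(\frac{Z-Z_V}{\xi^3}\right)F_i.$$

Since $q\ge12p+6$, this function is analytic near $V$ and divisible by $\xi^2$. At $\Gamma_i(t)$, for small $t>0$, it agrees with $F_i$ through the third derivatives.

By Hermite interpolation, choose a polynomial $f_0$ such that $f_0-F_V$ vanishes to order $6q+4$ at each vertex $V$. Let

$$\Pi=\prod_V\|x-V\|^{2E},$$

where the product is over the distinct vertices and the integer $E$ satisfies $2E>\max\{\deg f_0,6q+4\}$. By Sard's theorem, there is $\omega>0$ that is a regular value of $-f_0/\Pi$ away from the vertices. Then

$$f=f_0+\omega\Pi$$

is coercive and has no stationary point on the level $0$ outside the vertices. It vanishes at all vertices, and it is stationary exactly at the marked ones.

*Step 6. An invariant family of open sets.* Put $s=4q+1$. For small $t_0>0$, let

$$T_i=\bigcup_{0<t<t_0}\{x:\|x-\Gamma_i(t)\|<t^s\}.$$

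On the ball with centre $\Gamma_i(t)$, inequality (5.5) shows that the Hessians of $f$ and $F_{V_i}$ are at least $\tfrac12c_0t^qI$. The first and second derivatives of the Newton map of $F_{V_i}$ are therefore $O(t^{-2q})$ and $O(t^{-3q})$ there.

By (5.6) and Taylor's theorem, this map sends a point $x$ of the ball to

$$\widetilde\Gamma(t)+\varepsilon\widetilde\Gamma'(t)+O(t^{2s-3q})=\widetilde\Gamma(t+\varepsilon)+O(t^{s+1}),\qquad\varepsilon=O(t^{2q+1}).$$

Replacing $F_{V_i}$ by $f$ changes the gradient and the Hessian by $O(t^{6q+2})$. It therefore changes the Newton step by $O(t^{4q+2})=O(t^{s+1})$.

So the Newton map of $f$ sends $x$ to within $O(t^{s+1})$ of $\Gamma_{i+1}(t')$, where $t'=\tau t+O(t^{2q+1})$. For small $t_0$, this distance is less than $t'^s$, and $t'<(1+\tau)t/2$. Hence $T_i$ is mapped into $T_{i+1}$. This proves (i) and (ii) for $x_1\in T_1$, once $t_0$ is small enough.

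The actual reduction at $x$ is $(1-\tau^q)t^q+o(t^q)$. The predicted reduction is $\tfrac12\nabla f^T(\nabla^2f)^{-1}\nabla f$. It differs from that of $F_i$ at $\Gamma_i(t)$ by $O(t^{s-2q})=o(t^q)$. By (5.3), it equals $\tfrac12ct^q+o(t^q)$ at marked vertices, and it tends to $1/2$ at unmarked ones. Now (iii) follows from (5.1).

Finally, for $n>3$, add the squares of the remaining coordinates to $f$. One Newton step makes these coordinates zero. The first step and its ratio depend continuously on the starting point, so an open set of starting points again has the required properties. **Q.E.D.**

Our second main theorem follows.

**Theorem 5.2.** *Let $n\ge2$, let $R$ be an R-function, let $\Delta_1>0$, and put $\mu=\mu_n$. Suppose that either $N=1$ and $(C_1)$ holds with strict inequalities, or $N\ge2$ and*

$$r\min\{\mu^2,1+\mu\}^{N-1}>1. \tag{5.7}$$

*Then there are a coercive polynomial $f$ on $\mathbb R^n$ and a nonempty open set of starting points for which Algorithm 3.1 behaves as follows. Every Hessian is positive definite, and every step is an accepted interior Newton step. The iterates have a nonstationary accumulation point and exactly $N$ stationary ones. These $N$ points are the only stationary points on the limiting level.*

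*Proof.* Take the cycle of Lemma 2.3, scaled so that $L_1<\Delta_1$. The finitely many inequalities (2.2) are strict. By (2.1), the cycle is therefore $(r,R(\theta))$-admissible for some $\theta\ge1$, with $\theta<2$ if $n=2$.

Apply Lemma 5.1. For small $\delta$, the Newton steps $d_k$ satisfy $\|d_1\|<\Delta_1$ and

$$\|d_{k+1}\|<R(\theta)\|d_k\|\ \text{ if }V_k\text{ is marked},\qquad\|d_{k+1}\|<r\|d_k\|\ \text{ otherwise}.$$

By Lemma 5.1(iii) and the monotonicity of $R$, both right-hand sides are at most $R(\rho_k)\|d_k\|$. By induction, each Newton step lies inside the trust region. It is then the unique solution of (1.2), and it is accepted. The accumulation points are the vertices of the cycle. **Q.E.D.**

If $\mu\ge(1+\sqrt5)/2$, then (5.7) is the strict form of $(C_N)$, so Theorems 4.5 and 5.2 match. For every $\mu>1$, condition (5.7) holds for large $N$. Thus no R-function guarantees $\lim\|g_k\|=0$ on all coercive polynomials in two variables. The examples apply to every subproblem solver that returns the Newton step when the Hessian is positive definite and that step is feasible.

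## 6. Results for Particular R-Functions

The experiments in [1] use

$$R(t)=\begin{cases}\frac2\pi(M-1-\gamma_2)\arctan(t-\eta)+1+\gamma_2,&t\ge\eta,\\(1-\gamma_1-\beta)e^{t-\eta}+\beta,&t<\eta,\end{cases} \tag{6.1}$$

with $\eta=0.25$, $\beta=0.1$ and $M=5$. Version 1 has $\gamma_1=\gamma_2=0.01$, and Version 2 has $\gamma_1=\gamma_2=0.15$.

Table 1 gives the least number of stationary accumulation points that a run satisfying Assumption 4.1 can have if it also has a nonstationary one. Every entry is exact by Theorems 4.5 and 5.2.

**Table 1.** Least number of stationary accumulation points

| R-function | $R(0+)$ | $R(2-)$ | $M$ | $n=2$ | $n\ge3$ |
|---|---|---|---|---|---|
| Version 1 | 0.793 | 3.681 | 5 | 1 | 1 |
| Version 2 | 0.684 | 3.728 | 5 | 1 | 1 |
| Version 2 with $M=2.5$ | 0.684 | 2.054 | 2.5 | 2 | 1 |
| Two values $1/2$ and $2$ | 0.5 | 2 | 2 | 2 | 2 |
| Two values $1/4$ and $2$ | 0.25 | 2 | 2 | 3 | 3 |

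Both published versions satisfy $(C_1)$ strictly with $m=2$. With exact Hessians, each can therefore be attracted to a triangle with only one stationary vertex, on a polynomial in two variables. We make no claim about the BFGS implementation tested in [1].

The third row shows that the dependence on the dimension is real. There $R(2-)r^2<1<Mr^2$. Bounded runs converge on analytic functions of two variables that have a single stationary point on the limiting level. The same statement is false for polynomials in three variables.

Lemma 5.1 also applies to the traditional rule, which doubles or halves $\Delta_k$ itself according as $\rho_k\ge\eta$ or $\rho_k<\eta$. Take a cycle of two points with $V_1$ marked and $L_1<\Delta_1$, and let $\theta=1$. The radius never falls below $\Delta_1$, so the method follows the Newton cycle forever. It thus fails with a single stationary point on the limiting level, which the fourth row shows to be impossible when the same factors multiply the step length.

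We have not settled the equality cases of $(C_N)$. Nor have we determined the exact least number in general when $1<\mu<(1+\sqrt5)/2$ and $(C_1)$ fails; there $(C_N)$ and (5.7) give lower and upper bounds.
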